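# BLISS: BLOCK-LANCZOS INVARIANT SEQUENTIAL SCAN AND THE EXACT MINIMAX DELAY FOR FACTOR-LOADING BREAKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the loadings of a large factor model change, an online detector must find evidence in an unknown direction while keeping false alarms rare. We determine the smallest possible detection delay, including its leading constant, for Gaussian factor models of bounded rank. The answer is a finite-dimensional variational formula that extends Lorden's bound to growing dimension. It covers rotations of the loading space, changes in factor strength, factor births and deaths, and all their combinations. It holds whenever the dimension, the delay, and the ratio of the average run length to the delay diverge, at arbitrary relative rates. One polynomial-time detector, BLISS, attains the formula without any knowledge of the post-break loadings. For the rotation of a weak factor, the formula has three regimes, and it shows that the delay bound stated for the recent FLARE detector cannot hold uniformly. We also treat serially dependent factors, and unknown pre-break loadings with heteroskedastic noise.

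## 1 INTRODUCTION

A panel of $p$ time series is often summarized by a few common factors, and that summary goes out of date when the loadings change. A monitor should react quickly to such a break while keeping its average run length (ARL) before a false alarm above a target $\gamma$. For two known, fixed distributions, the best delay is asymptotic to $\log\gamma/\mathrm{KL}$, where KL is their Kullback–Leibler divergence (Lorden, 1971). In a large panel the new loading direction has about $p$ unknown coordinates, and their cost must be accounted for.

Our starting point is FLARE (Anonymous, 2027), which compares loading estimates from adjacent windows of length $h$. For a factor of strength $p^\delta$ rotated by an angle $\theta$, its main theorem states a delay of $h+\mathcal O_P(\log\gamma/(hp^\delta\theta^2))$. Its lower bound applies when $hp^\delta\theta^2\to0$. The delay theorem assumes a subspace error of order $(hp^\delta)^{-1/2}$, which is below the minimax estimation rate by a factor $\sqrt p$ (Cai et al., 2013). The lower bound treats the new direction as known. Thus neither result measures the cost of the unknown direction.

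We compute this cost exactly to first order, for rotations and for every other break of bounded rank. We make three contributions.

1. We identify the minimax delay as the variational expression (3). The lower bound holds even for rules that know everything about the break except its time and its direction outside the old loading space.
2. We construct BLISS, which attains this delay for all breaks simultaneously. It has no tuning parameter, and its ARL guarantee is non-asymptotic.
3. We prove a sharp boundary in the number of post-break observations, and show that projecting away the old factors can increase the delay by an unbounded factor.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms and $\preceq$ for the semidefinite order. The relation $M=(1\pm\varepsilon)M'$ means $(1-\varepsilon)M'\preceq M\preceq(1+\varepsilon)M'$. A $k$-frame is a matrix with $k$ orthonormal columns. For a scalar or matrix with real eigenvalues greater than $-1$, put
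$$\phi(M)=\operatorname{tr}M-\log\det(I+M)\ge0 .$$

## 2 RELATED WORK

**Sequential detection of subspace changes.** Xie et al. (2020) establish first-order optimality of Subspace-CUSUM for an emerging spike in fixed dimension. Lee et al. (2025) treat several spikes, with a constant-factor loss when their strengths differ. Both reduce a switching subspace to an emerging one by projecting away the known old subspace. Theorem 5(iii) bounds the performance of every rule based on this reduction.

**Detection in growing dimension.** Li & Li (2023) and Bao et al. (2026) develop online tests for general covariance changes. Moen (2025) obtains delay bounds in operator norm that are optimal up to a logarithmic factor over a class of dense changes. Malinas et al. (2025) analyze plug-in CUSUM when the divergence is proportional to the dimension. Liu et al. (2021) find the sharp constant for offline detection of a dense mean change. These results do not determine the minimax delay for a loading break.

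**Spiked matrices and sum rules.** Our variational expression has the form of the replica-symmetric formulas for low-rank estimation (Miolane, 2017; Reeves, 2020). Those formulas describe information on the scale of the matrix dimensions. Here it must be resolved on the scale $\log\gamma$, which can be arbitrarily smaller. We use the bidiagonalization of Golub & Kahan (1965), whose effect on Gaussian matrices is described by Dumitriu & Edelman (2002) and, in block form, by Bloemendal & Virág (2016). The idea that a sum of divergences of the resulting coefficients has a variational description comes from the sum rules of Killip & Simon (2003) and Gamboa et al. (2016). The first block of our statistic is related to the regression test of Breitung & Eickmeier (2011). The lower bound also uses the block argument of Lai (1998) and a second-moment calculation of the kind in Perry et al. (2018).

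## 3 BLISS FRAMEWORK

We first describe a break by three small matrices, and then define the window statistic and the stopping rule.

### 3.1 PROBLEM SETUP

We observe
$$X_t=\Lambda_0f_t+e_t\quad(t\le\tau),\qquad X_t=\Lambda_1f_t+e_t\quad(t>\tau),\tag{1}$$
where $\operatorname{Cov}f_t=I$ and $\operatorname{Cov}e_t=\Sigma_e\succ0$. Put $\Sigma_i=\Lambda_i\Lambda_i^\top+\Sigma_e$, and assume $\Sigma_1\ne\Sigma_0$. The time $\tau$ and the matrix $\Lambda_1$ are unknown. The baseline $(\Lambda_0,\Sigma_e)$ is known, except in Theorem 6(ii).

Let $r=\operatorname{rank}\Lambda_0\ge0$ and $q=p-r$. Write $\Sigma_e^{-1/2}\Lambda_0\Lambda_0^\top\Sigma_e^{-1/2}=U_0LU_0^\top$ with an $r$-frame $U_0$, and complete $U_0$ to an orthogonal matrix $(U_0,U_\perp)$. Define
$$\begin{pmatrix}z_t\\y_t\end{pmatrix}=\Omega X_t,\qquad \Omega=\begin{pmatrix}\Omega_z\\ \Omega_y\end{pmatrix}=\begin{pmatrix}(I+L)^{-1/2}U_0^\top\\U_\perp^\top\end{pmatrix}\Sigma_e^{-1/2}.$$
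Before the break this vector has identity covariance.

Factor $\Omega_y\Lambda_1=WK$, where $W$ is a $k$-frame in $\mathbb R^q$ and $K$ has rank $k\ge0$. After the break, $y_t=Wg_t+\Omega_ye_t$ with $g_t=Kf_t$. Under the post-break Gaussian law, set
$$A=\operatorname{Cov}z_t,\qquad S=\operatorname{Cov}(g_t\mid z_t)\succ0,\qquad P=\operatorname{Cov}g_t-S.\tag{2}$$
The matrix $A$ describes the change inside the old span. Of the variance that leaves this span, $P$ is predictable from $z_t$ and $S$ is not. Varying $W$ preserves the whitened factor strengths and principal angles. A span-preserving break has $k=0$.

For $b>0$, define
$$\boxed{\ \mathcal D(b)=\inf_{0\preceq Q\prec I_k}\ \frac{2b+q\,\phi(-Q)}{\phi(A-I)+\operatorname{tr}(PQ)+\phi(SQ)}\ }\tag{3}$$
with empty matrices contributing zero. At $Q=I$ the denominator is twice the divergence of the post-break law from the pre-break law. Thus $Q$ can be read as the fraction of the new direction that is learned, and $q\phi(-Q)$ as the price of learning it.

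A detector is a possibly randomized stopping time $\hat\tau$. Its ARL is $\mathbb E_\infty\hat\tau$, the expectation with no break. Its Lorden delay is
$$\mathrm{WADD}_W(\hat\tau)=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbb E_{\tau,W}\big[(\hat\tau-\tau)^+\mid\text{the past up to }\tau\big].$$

### 3.2 BLOCK-LANCZOS WINDOW STATISTIC

Collect a window of $n$ observations into $Z\in\mathbb R^{r\times n}$ and $Y\in\mathbb R^{q\times n}$, and put $N=\min(n,q)$. Fix an integer $m$ with $r+2\le m\le N^{1/4}$. Let $O_0$ be an $m$-frame spanning the rows of $Z$ and $m-r$ further, uniformly random, directions.

Set $Y_j=Y$ for odd $j$ and $Y_j=Y^\top$ for even $j$. Starting from $\Pi_0=I_n$ and $\Pi_1=I_q$, compute
$$\Pi_{j+1}=\Pi_{j-1}-O_{j-1}O_{j-1}^\top,\qquad B_j=\Pi_jY_jO_{j-1},\qquad O_j=B_j(B_j^\top B_j)^{-1/2}.$$
With $d_j=\operatorname{rank}\Pi_j$, let
$$\xi_0=\frac n2\phi\Big(\frac{ZZ^\top}{n}-I\Big),\qquad \xi_j=\frac{d_j}2\phi\Big(\frac{B_j^\top B_j}{d_j}-I\Big)\quad(1\le j\le m).$$
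Each term is a maximized log-likelihood ratio for testing an identity covariance. The window statistic is
$$T_n=\max_{r+2\le m\le N^{1/4}}\Big\{\Big(1-\frac1m\Big)\sum_{j=0}^m\xi_j-4m^3\log m\Big\},\tag{4}$$
where the recursion is run separately for each $m$ and $\max\emptyset=-\infty$. After whitening, each $m$ costs $\mathcal O(m^2pn)$ operations.

### 3.3 ONLINE DETECTOR

For integers $1\le i\le\log^2\gamma$, define window lengths, strides and thresholds by
$$h_i=\lceil\gamma e^{-\sqrt i}\rceil,\qquad s_i=\lceil h_i/i\rceil,\qquad c_i=\sqrt i+3\log i+\log4 .$$

> **Algorithm 1: BLISS**
>
> **Input:** stream $\{X_t\}$, baseline $(\Lambda_0,\Sigma_e)$, ARL target $\gamma$.
>
> For $t=1,2,\dots$:
> 1. Compute $(z_t,y_t)$.
> 2. For each $i$ such that $h_i\le t$ and $s_i$ divides $t$, compute $T_{h_i}$ on the latest $h_i$ observations, with fresh random directions.
> 3. If some $T_{h_i}>c_i$, stop and return $\hat\tau_\gamma=t$.

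## 4 THEORETICAL GUARANTEES

We consider sequences of problems in which all parameters may vary.

**Assumption 1 (Gaussian factor model).** The vectors $f_t\sim\mathcal N(0,I)$ and $e_t\sim\mathcal N(0,\Sigma_e)$ are all independent. The dimension of $f_t$ is bounded.

**Assumption 2 (Asymptotic regime).** We have $p\to\infty$ and $\gamma=e^b\mathcal D(b)$, where $b\to\infty$ and $\mathcal D:=\mathcal D(b)\to\infty$.

The equation in Assumption 2 defines $b=\log(\gamma/\mathcal D)$. If $\log\mathcal D=o(\log\gamma)$, then $\mathcal D\sim\mathcal D(\log\gamma)$. No eigengap or lower bound on factor strength is assumed.

**Theorem 3 (Exact minimax delay).** *Under Assumption 1:*

*(i) BLISS satisfies $\mathbb E_\infty\hat\tau_\gamma\ge\gamma$ for all $p$ and all $\gamma>1$.*

*Under Assumptions 1–2:*

*(ii) $\sup_W\mathrm{WADD}_W(\hat\tau_\gamma)\le(1+o(1))\mathcal D$.*

*(iii) Every rule with $\mathbb E_\infty\hat\tau\ge\gamma$, even one that knows all parameters except $\tau$ and $W$, satisfies*
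$$\sup_W\mathrm{WADD}_W(\hat\tau)\ge\sup_{W,\tau}\mathbb E_{\tau,W}[\hat\tau-\tau\mid\hat\tau>\tau]\ge(1-o(1))\mathcal D .$$

**Corollary 4 (Rotation of a weak factor).** *Under Assumptions 1–2, suppose the whitened loading columns are orthogonal. Suppose one of them changes from $\sqrt\lambda\,u$ to $\sqrt\lambda(u\cos\theta+w\sin\theta)$, where $u,w$ are unit vectors and $w$ is orthogonal to the old span. Let $\lambda\to\infty$, for example $\lambda=p^\delta$ with any $\delta>0$, and let $0<\theta\le\theta_0<\pi/2$. Then the minimax delay is asymptotic to the positive root $t$ of*
$$t\,\phi(-\sin^2\theta)+p\,\phi(t\lambda\sin^2\theta/p)=2b.\tag{5}$$
*In particular,*
$$\mathcal D\sim\begin{cases}2b/(\lambda\sin^2\theta),&b\gg p,\\[2pt] 2\sqrt{pb}/(\lambda\sin^2\theta),&b\ll p,\quad\lambda\gg\theta^2\sqrt{p/b},\\[2pt] 2b/\phi(-\sin^2\theta),&b\ll p,\quad\lambda\ll\theta^2\sqrt{p/b}.\end{cases}$$

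The first regime is Lorden's. In the second, the evidence is the correlation between $z_t$ and $y_t$. In the third, it is the loss of variance along the old direction.

**Theorem 5 (Sharp detection boundary).** *Fix $\eta\in(0,1)$. Under Assumptions 1–2:*

*(i) Impossibility. For every sequence of rules with ARL at least $\gamma$, there are $W$ and $\tau\ge\gamma/4$ such that*
$$\mathbb P_{\tau,W}(\hat\tau-\tau\le(1-\eta)\mathcal D\mid\hat\tau>\tau)\to0 .$$

*(ii) Achievability. Uniformly in $W$ and $\tau$,*
$$\mathbb P_{\tau,W}(\hat\tau_\gamma-\tau\le(1+\eta)\mathcal D\mid\hat\tau_\gamma>\tau)\to1 .$$

*(iii) Cost of projection. For the rotation in Corollary 4, put $\omega=\lambda\sin^2\theta$ and suppose $1\ll p/\omega^2\ll\gamma$. Every rule that uses only $(y_t)$ and has ARL at least $\gamma$ has worst-case delay at least $(1-o(1))p/\omega^2$.*

The last theorem relaxes, in turn, the law of the factors and the knowledge of the baseline. For a fixed $C_0$, let $\mathcal C$ be the class of baselines with the following properties:

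- $\Sigma_e$ is diagonal, with entries in $[1/C_0,C_0]$.
- $\Lambda_0$ has rank $r$, with nonzero squared singular values in $[1/C_0,C_0p]$.
- The orthogonal projection onto $\operatorname{col}(\Lambda_0)$ has diagonal entries at most $1/16$.

**Theorem 6 (Dependent factors and estimated baseline).**

*(i) Keep the noise of Assumption 1, and delete $\xi_0$ from (4). Then the ARL is at least $\gamma$ for every factor process independent of the noise. Suppose also that $k\ge1$ and that the post-break factors are stationary, of bounded dimension, and satisfy $n^{-1}\sum_{t=\tau+1}^{\tau+n}f_tf_t^\top=I+\mathcal O_P(n^{-1/2})$ uniformly along the sequence. Let $\mathcal D^\circ$ be (3) with $\phi(A-I)$ deleted, and impose Assumption 2 on $\mathcal D^\circ$. Then, for each $\eta>0$, the alarm occurs by time $\tau+(1+\eta)\mathcal D^\circ$ with probability tending to one.*

*(ii) Under Assumptions 1–2, let the baseline be an unknown member of $\mathcal C$, and let a separate sample of $\Delta$ pre-break observations be available. Let $\chi$ be the ratio of the extreme eigenvalues of $\Sigma_0^{-1}\Sigma_1$, and suppose $\Delta\gg\chi\,\mathcal D\,p\log^2(p\Delta)$. There is a plug-in version of BLISS, depending only on $r,C_0,\gamma$ and this sample, with the following property. With probability tending to one over the sample, its conditional ARL is at least $2\gamma$ and its conditional Lorden delay is at most $(1+o(1))\mathcal D$.*

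## 5 A WORKED COMPARISON

Take $\lambda=p$, $\sin^2\theta=1/p$ and $\gamma=p^2$ in Corollary 4. Then $\mathrm{KL}\to1/2$ and $b\sim\frac32\log p$. The entries below are analytical.

| Quantity | Leading order |
|---|---|
| Lorden's expression $\log\gamma/\mathrm{KL}$ | $4\log p$ |
| Delay stated for FLARE, with $h=\lceil p^{1/4}\rceil$ | $p^{1/4}$ |
| **Minimax delay, attained by BLISS** | $\sqrt{6p\log p}$ |
| Any rule that projects away the old loading space | at least $p$ |

This window satisfies the numerical condition of FLARE's delay theorem, since $\log\gamma/(hp\theta^2)\to0$. By Theorem 5(i), no rule with the required ARL achieves the stated delay uniformly in the time and direction of the break. This remains so when the pre-break segment is much longer than the window.

## 6 CONCLUSION

Formula (3) gives the first-order minimax delay for every bounded-rank loading break in the Gaussian factor model, and one detector attains it. The lower bound carries over to any larger model. The upper bound requires Gaussian, serially independent idiosyncratic noise, which is narrower than the mixing conditions considered for FLARE. Removing this restriction is open. So is finding the shortest sufficient training sample: the length in Theorem 6(ii) is not claimed to be optimal, and the baseline estimator used there is not computationally efficient.

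## A TECHNICAL DETAILS

For $x\ge0$, $\phi(x)$ increases and $\phi(x)/x^2=\int_0^1s(1+sx)^{-1}ds$ decreases. Hence $\phi(cx)\le c^2\phi(x)$ for $c\ge1$, with the reverse inequality for $0\le c\le1$. We also use
$$\frac{x^2}{2(1+x)}\le\phi(x)\le\frac{x^2}2,\qquad x\le2\phi(x)+1,\qquad \frac{x^2}2\le\phi(-x)\le\frac{x^2}{2(1-x)},\tag{6}$$
the last pair for $0\le x<1$. For positive semidefinite $M$ and $M'$, the quantity $\phi(MM')$ is increasing in each argument. Moreover,
$$\sup_{0\preceq Q\prec I}\{\operatorname{tr}(MQ)-\phi(-Q)\}=\phi(M),\tag{7}$$
because the objective is concave and stationary at $Q=M(I+M)^{-1}$.

We use the following Gaussian matrix bounds (Davidson & Szarek, 2001, Theorem II.13). For $d\ge m$, the singular values of a standard Gaussian $d\times m$ matrix lie in $\sqrt d\pm(\sqrt m+t)$ with probability at least $1-2e^{-t^2/2}$. The smallest has mean at least $\sqrt d-\sqrt m$.

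Put $J=\frac12\phi(A-I)$ and
$$\psi(t)=\tfrac12\sup_{0\preceq Q\prec I}\{t\operatorname{tr}(PQ)+t\phi(SQ)-q\phi(-Q)\},\qquad\Psi(t)=tJ+\psi(t).$$

**Lemma A.1 (Information function).** *(i) $\Psi$ is finite, convex and nondecreasing, with $\Psi(0)=0$ and $\Psi(\mathcal D(b))=b$.*

*(ii) If $0<\eta\le1$ and $t\|S\|^2\ge(1+\eta)q$, then $\Psi(t)\ge c_\eta\min(t,q)$ for a constant $c_\eta>0$.*

*Proof.* The function $\Psi$ is a supremum of affine functions with bounded nonnegative slopes and nonpositive intercepts, and $Q=0$ gives intercept zero. By (3), $\Psi(t)\le b$ for $t<\mathcal D(b)$ and $\Psi(t)>b$ for $t>\mathcal D(b)$. Continuity gives (i).

For (ii), let $s=\sqrt{(1+\eta)q/t}\le\|S\|$ and $x=\frac\eta8\min(1,1/s)$. Take $Q=xvv^\top$, where $v$ is a leading unit eigenvector of $S$. By (6),
$$2\Psi(t)\ge t\phi(sx)-q\phi(-x)\ge\frac{qx^2}2\Big(\frac{1+\eta}{1+\eta/8}-\frac1{1-\eta/8}\Big).$$
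The bracket is positive, and $qx^2\ge\eta^2\min(t,q)/128$. □

## B TECHNICAL PROOFS

Constants $c,C$ may depend on the bound on the number of factors and on fixed slack parameters. Passing to subsequences, we take $r$ and $k$ constant. Sections B.1–B.3 concern one window. There $\mathbb P_0$ is the no-break law, and $\mathbb P_1$ is the post-break law with $W$ uniformly distributed. The statistic is invariant under left rotations of $Y$, so its law under $\mathbb P_1$ is also its law for each fixed $W$.

### B.1 BLOCK STRUCTURE AND NULL CALIBRATION

Fix an admissible $m$. Under $\mathbb P_1$ we have $Y=WF^\top+E$, where $F$ has rows $g_t^\top$ and $E$ is an independent standard Gaussian matrix. Put $(F_j,\nu_j)=(W,q)$ for odd $j$ and $(F_j,\nu_j)=(F,n)$ for even $j$. Define
$$C_j=F_j^\top O_j,\qquad a_j=C_jC_j^\top,\qquad G_j=F_j^\top\Pi_jF_j,\qquad\mathcal R_j=\Pi_jY_j\Pi_{j-1}.$$
Then $G_1=I$ and $G_{j+2}=G_j-a_j$. Also $\mathcal R_1=Y$ and $\mathcal R_j=B_jO_{j-1}^\top+\mathcal R_{j+1}^\top$. Let $\mathcal H_j$ be generated by
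$$Z,\ O_0,\ (G_2,C_0),\ B_1,\ C_1,\ \dots,\ B_j,\ C_j .\tag{8}$$
The data are determined by $\mathcal H_{j-1}$ and $\mathcal R_j$.

**Lemma B.1 (Conditional law).** *Under $\mathbb P_1$, for $1\le j\le m+1$,*
$$\mathcal R_j=UG_j^{1/2}\big(C_{j-1}O_{j-1}^\top+G_{j+1}^{1/2}U'^\top\big)+E',$$
*where $UG_j^{1/2}=\Pi_jF_j$ and $U'G_{j+1}^{1/2}=\Pi_{j+1}F_{j+1}$. Given $\mathcal H_{j-1}$, the matrices $U,U',E'$ are independent. The first two are uniform $k$-frames in the ranges of $\Pi_j$ and $\Pi_{j+1}$, and $E'$ is standard Gaussian between the ranges of $\Pi_{j-1}$ and $\Pi_j$. Under $\mathbb P_0$, the matrix $\mathcal R_j$ is standard Gaussian between these ranges, given $Z,O_0,B_1,\dots,B_{j-1}$.*

*Proof.* Gaussian regression gives $F^\top=MZ+S^{1/2}\Xi$, where $MAM^\top=P$ and $\Xi$ is standard Gaussian and independent of $(Z,O_0)$. Since $F^\top\Pi_2=S^{1/2}\Xi\Pi_2$, the claim holds for $j=1$.

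Suppose it holds for $j$. Given $\mathcal H_{j-1}$, the pair $(B_j,C_j)$ is a function of $(U,E'O_{j-1})$, which is independent of $(U',E'\Pi_{j+1})$. The law of $(U,E'O_{j-1})$ is invariant under simultaneous rotations of the range of $\Pi_j$. Rotations that fix $B_j$ also fix $C_j$, and they form the orthogonal group of the range of $\Pi_{j+2}$. Hence, given $\mathcal H_j$, the matrix $\Pi_{j+2}F_j$ is uniform with Gram matrix $G_{j+2}$. This proves the claim for $j+1$. The null case is the same induction without a signal. □

**Lemma B.2 (Null tail).** *For all $x$, $\mathbb P_0(T_n>x)\le e^{-x}$.*

*Proof.* By Lemma B.1, $ZZ^\top$ and the matrices $B_j^\top B_j$ are independent standard Wishart matrices. Each has dimension $l\le m$ and $d\ge2m^2$ degrees of freedom. Integrating the Wishart density shows that the corresponding $\xi$ satisfies
$$\mathbb E_0e^{(1-1/m)\xi}=\frac{g(d/m)}{g(d)},\qquad g(x)=(2e/x)^{lx/2}\prod_{i=0}^{l-1}\Gamma\Big(\frac{x-i}2\Big).$$
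Since $(\log\Gamma)'(y)\ge\log y-1/y$, for $x\ge2m$ we have
$$-(\log g)'(x)\le\frac12\sum_{i<l}\frac{i+2}{x-i}\le\frac{2m^2}x .$$
Each expectation is therefore at most $m^{2m^2}$. Consequently $\mathbb E_0e^{T_n}\le\sum_{m\ge2}m^{2m^2(m+1)-4m^3}\le1$, and Markov's inequality applies. □

### B.2 THE RECURSION AFTER A BREAK

In this subsection $k\ge1$ and $m\to\infty$. Since $m^4\le N$, we have $d_j/\nu_j\to1$ uniformly for $j\le m+2$. Define
$$\alpha_j=\nu_j(G_{j+2}^{-1}-G_j^{-1}),\qquad\ell_j=\frac{\nu_j}2\phi(G_j\alpha_j/\nu_j),\qquad\rho_j=\frac{\lambda_{\max}(G_jG_{j+1})}{\sqrt{nq}} .$$
The inverses exist by (11) below. The sequence $\rho_j$ is nonincreasing.

**Lemma B.3 (One-step estimates).** *There are a deterministic $\varepsilon\to0$ and events $\mathcal G$ with $\mathbb P_1(\mathcal G)\to1$ on which*
$$a_0=(1\pm\varepsilon)(nP+mS),\qquad G_2=(1\pm\varepsilon)nS,\tag{9}$$
*and, for all $1\le j\le m$,*
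$$\alpha_j=(1\pm\varepsilon)(a_{j-1}+mG_j^{-1}),\qquad\xi_j\ge(1-\varepsilon)\ell_j-Cm^2.\tag{10}$$

*Proof.* Let $\Theta$ be any fixed $k\times m$ matrix and let $\zeta$ be standard Gaussian of the same size. If $\Pi$ projects onto the row space of $\Theta$, then
$$|2v^\top\Theta\zeta^\top v|\le m^{-1/2}\|\zeta\Pi\|\,(\|\Theta^\top v\|^2+m\|v\|^2).$$
As $\operatorname{rank}\Pi\le k$, the Gaussian matrix bounds give
$$(\Theta+\zeta)(\Theta+\zeta)^\top=(1\pm Cm^{-1/4})(\Theta\Theta^\top+mI)$$
with probability at least $1-Ce^{-c\sqrt m}$. Apply this to $S^{-1/2}C_0=S^{-1/2}MZO_0+\Xi O_0$. Together with concentration of $ZZ^\top$ and $\Xi\Pi_2\Xi^\top$, it gives (9).

Now condition on $\mathcal H_{j-1}$. Then $B_j=U\Theta+E''$, where $\Theta=G_j^{1/2}C_{j-1}$ and $E''$ is standard Gaussian. Put $\zeta=U^\top E''$ and $H=E''^\top(I-UU^\top)E''$. The matrix $H$ is Wishart with $d_j-k$ degrees of freedom, and
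$$B_j^\top B_j=(\Theta+\zeta)^\top(\Theta+\zeta)+H .$$
The Woodbury identity yields
$$G_{j+2}=G_j^{1/2}\big[I+(\Theta+\zeta)H^{-1}(\Theta+\zeta)^\top\big]^{-1}G_j^{1/2}.\tag{11}$$
With probability at least $1-2e^{-m}$, we have $H=(1\pm u)d_jI$ for $u=C\sqrt{m/d_j}$. The first part of (10) follows, with a union bound over $j$.

Let $x_1,\dots,x_k$ be the eigenvalues of $G_j\alpha_j/\nu_j$. By (11), the $k$ largest eigenvalues of $H^{-1/2}B_j^\top B_jH^{-1/2}$ are $1+x_i$. Those of $B_j^\top B_j/d_j$ are thus at least $(1-u)(1+x_i)$. If $x_i>\sqrt m\,u$, this is at least $1+(1-u-m^{-1/2})x_i$. Otherwise $\nu_j\phi(x_i)\le Cm^2$. The scaling inequality for $\phi$ gives the second part of (10). □

**Lemma B.4 (Decay of the remaining spike).** *On $\mathcal G$, for large $m$ and $m/2\le j\le m$,*
$$\rho_j\le\min\big\{(1+\varepsilon)\|S\|\sqrt{n/q},\ (1-\varepsilon)^{-1}N^{4k/m}\big\}.$$

*Proof.* The first bound follows from $\rho_j\le\rho_1$ and (9).

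For the second, put $\bar a_i=a_i+a_{i-2}+\cdots$, ending at $a_0$ or $a_1$. For $1\le i\le m$, let $l\in\{1,2\}$ have the parity of $i$. Summing (10) gives $\nu_i(G_{i+2}^{-1}-G_l^{-1})\succeq(1-\varepsilon)\bar a_{i-1}$. Hence
$$\bar a_i\succeq G_l-G_{i+2}\succeq G_{i+2}(G_{i+2}^{-1}-G_l^{-1})G_{i+2}\succeq\frac{1-\varepsilon}{\nu_i}G_{i+2}\bar a_{i-1}G_{i+2}.$$
The middle inequality holds because the difference is $(G_l-G_{i+2})G_l^{-1}(G_l-G_{i+2})$.

Applying this twice gives, for $i\ge2$,
$$\bar a_i\succeq(1-\varepsilon)^2K_i\bar a_{i-2}K_i^\top,\qquad K_i=G_{i+2}G_{i+1}/\sqrt{nq}.$$
Evaluate both sides at an eigenvector of $K_i^\top$ with eigenvalue $\rho_{i+1}$. Since also $\bar a_i\succeq\bar a_{i-2}$, we obtain
$$\det\bar a_i\ge(1-\varepsilon)^2\rho_{i+1}^2\det\bar a_{i-2}.$$

For even $i$, (9) gives $\bar a_i\preceq a_0+G_2\preceq na_0$. For odd $i$, we have $\bar a_i\preceq I\preceq qa_1$, because $G_3^{-1}\succeq(1+2/q)I$ by (10). Choose the parity that corresponds to $N$, and multiply the determinant inequalities over $2\le i\le j-1$. There are at least $m/8$ of them, so $((1-\varepsilon)\rho_j)^{m/4}\le N^k$. □

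The next lemma connects the recursion to $\psi$. Fix $\kappa>0$ and define
$$V_j=\sup_{0\preceq Q,R\prec I}\Big\{\kappa\operatorname{tr}\big[G_j^{1/2}QG_j^{1/2}\big(a_{j-1}+G_{j+1}^{1/2}RG_{j+1}^{1/2}\big)\big]-\nu_j\phi(-Q)-\nu_{j+1}\phi(-R)\Big\}\ge0 .$$

**Lemma B.5 (Sum rule).** *Fix $\eta\in(0,1)$. The following hold on $\mathcal G$ for large $m$.*

*(i) $\sum_{j=1}^m\ell_j\le\psi((1+\eta)n)+Cm^2$.*

*(ii) If $\rho_j\le1+o(1)$ for $m/2\le j\le m$, then $\sum_{j=1}^m\ell_j\ge(1-o(1))\psi((1-\eta)n)$.*

*Proof.* Let $\tilde V_j$ be $V_j$ with $\kappa a_{j-1}$ replaced by $\alpha_j$. We claim that
$$\tilde V_j=2\ell_j+V_{j+1}.\tag{12}$$
Put $X=\kappa G_{j+1}^{1/2}RG_{j+1}^{1/2}$. By (7), maximizing the terms of $\tilde V_j$ that involve $Q$ gives $\nu_j\phi(G_j(\alpha_j+X)/\nu_j)$. Since $G_j^{-1}+\alpha_j/\nu_j=G_{j+2}^{-1}$ and $G_j-G_{j+2}=a_j$, factoring the determinant gives
$$\nu_j\phi\big(G_j(\alpha_j+X)/\nu_j\big)=2\ell_j+\operatorname{tr}(a_jX)+\nu_j\phi(G_{j+2}X/\nu_j).$$
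Expand the last term by (7), subtract $\nu_{j+1}\phi(-R)$, and maximize over $R$. The result is $2\ell_j+V_{j+1}$, with the names of the two variables exchanged. This proves (12). Also, by (7),
$$V_1=\sup_Q\{\kappa\operatorname{tr}(a_0Q)+n\phi(\kappa G_2Q/n)-q\phi(-Q)\}.\tag{13}$$

(i) Choose $1<\kappa<\sqrt{1+\eta}$. By (10), $\alpha_j\preceq\kappa a_{j-1}+\kappa mG_j^{-1}$, so $\tilde V_j\le V_j+\kappa mk$. Telescoping (12) gives $2\sum_j\ell_j\le V_1+\kappa km^2$. In (13), use (9), the bound $m\operatorname{tr}(SQ)\le2m\phi(SQ)+mk$, and $m=o(n)$. This gives $V_1\le2\psi((1+\eta)n)+Cm$.

(ii) Choose $\sqrt{1-\eta}<\kappa<1$. Then (9) and (13) give $V_1\ge2\psi((1-\eta)n)$. Also $\kappa a_{j-1}\preceq\alpha_j$, so $V_j\le2\ell_j+V_{j+1}$.

For $m/2\le j\le m$ we have $\kappa\rho_j\le1-c$, with a fixed $c\in(0,1)$. The term of $V_j$ that is bilinear in $Q$ and $R$ is then at most
$$(1-c)\sqrt{nq}\,\|Q\|_F\|R\|_F\le(1-c)\big[\nu_j\phi(-Q)+\nu_{j+1}\phi(-R)\big].$$
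By (7), $V_j\le c\nu_j\phi(G_j\alpha_j/(c\nu_j))\le2\ell_j/c$. Stop the telescoping at the index in $[m/2,m]$ with the smallest $\ell_j$. This gives $V_1\le2(1+2/(cm))\sum_{j=1}^m\ell_j$. □

### B.3 THE OPTIMAL EXPONENT IN ONE WINDOW

The lower bound needs the likelihood ratio of a single block.

**Lemma B.6 (Block likelihood ratio).** *Let $B=U\Theta+E$, where $U$ is a uniform $k$-frame in $\mathbb R^d$, $\Theta$ is fixed, and $E$ is an independent standard Gaussian matrix. Let $\mathcal L$ be the density of the law of $B$ with respect to that of $E$, and put $\bar\ell=\frac d2\phi(\Theta\Theta^\top/d)$. For $d$ large in terms of $k$,*
$$\mathbb E|\log\mathcal L(B)-\bar\ell|\le C\big(1+\sqrt{\bar\ell}+\bar\ell/d\big).$$

*Proof.* Let $\mu_T$ be the law of $UT\Theta/\sqrt d+E$, so that $B$ has law $\mu=\mu_{\sqrt dI}$. Let $\bar\mu$ be the mixture of $\mu_T$ when $T$ is the triangular QR factor of a standard Gaussian $d\times k$ matrix. Under $\bar\mu$ the rows are independent $\mathcal N(0,I+\Theta^\top\Theta/d)$ vectors.

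Put $s=(1+\|\Theta\|_F^2/d)^{-1/2}$. If $\|T-\sqrt dI\|_F\le s$, conditioning on $U$ gives $\mathrm{KL}(\mu\|\mu_T)\le1/2$. The entries of $T$ are independent, standard normal above the diagonal and $\chi_{d-i+1}$ on it. So this event has probability at least $cs^{k(k+1)/2}$. Restricting the mixture to it, and using convexity and (6), gives
$$\mathrm{KL}(\mu\|\bar\mu)\le C+C\log(1/s)\le C(1+\bar\ell/d).$$
The negative part of $\log(d\mu/d\bar\mu)$ has $\mu$-mean at most one. Thus the same bound holds for its mean absolute value.

It remains to treat the log-density of $\bar\mu$ with respect to the noise law. If $(x_i,v_i)$ are the eigenpairs of $\Theta^\top\Theta/d$, it equals
$$\frac12\sum_i\Big[\frac{x_i}{1+x_i}\|Bv_i\|^2-d\log(1+x_i)\Big].$$
Under $\mu$, the $\|Bv_i\|^2$ are independent noncentral chi-squares with means $d(1+x_i)$ and variances $2d(1+2x_i)$. The displayed sum therefore has mean $\bar\ell$ and variance at most $d\sum_ix_i^2/(1+x_i)\le4\bar\ell$. □

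**Proposition B.7 (Window exponent).** *Let $n,q\to\infty$, and fix $\eta\in(0,1)$.*

*(a) If $\beta=\Psi((1-\eta)n)\to\infty$, then $T_n\ge(1-o_P(1))\beta$ under $\mathbb P_1$.*

*(b) If $\beta\to\infty$ and $\beta\ge\Psi((1+\eta)n)$, then every test of level at most $e^{-(1+\eta)\beta}$ has $\mathbb P_1$-power tending to zero.*

*Proof.* Pass to a subsequence on which $\|S\|\sqrt{n/q}\to\rho\in[0,\infty]$. In (a), if $\rho>1$, decrease $\eta$ until $(1-\eta)\rho^2>1$. This strengthens the claim. In both parts take $m=\lfloor\min(\beta,N)^{1/4}\rfloor$.

If $\rho>1$ in (a), or $\rho\ge1$ in (b), Lemma A.1 gives $\beta\ge cN$ and hence $N^{4k/m}\to1$. Lemma B.4 therefore gives, in every case,
$$\rho_j\le\min(\rho,1)+o(1)\qquad\text{on }\mathcal G,\text{ for }j\ge m/2.\tag{14}$$

Under $\mathbb P_1$, the log-likelihood ratio $\log\mathcal L_Z$ of $Z$ has mean $nJ=\mathcal O(\beta)$ and variance $\frac n2\|A-I\|_F^2\le Cn(J+J^2)$. Thus
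$$\log\mathcal L_Z=nJ+o_P(\beta).\tag{15}$$
Also $\xi_0\ge\log\mathcal L_Z$, all $\xi_j$ are nonnegative, and $m^3\log m=o(\beta)$. These facts prove both parts when $k=0$, so assume $k\ge1$.

*Part (a).* By (10), (14), (15) and Lemma B.5(ii),
$$\sum_{j=0}^m\xi_j\ge nJ+\psi((1-\eta)n)-o_P(\beta)\ge\beta-o_P(\beta).$$
Insert this in (4).

*Part (b).* We reveal additional variables and bound the likelihood ratio of the enlarged experiment.

*Step 1: the enlarged experiment.* Let $\sigma$ be the first $j\in[m/2+1,m+1]$ with $\ell_{j-1}\le4\beta/m$, or $m+1$ if there is none. Then $\{\sigma=j\}\in\mathcal H_{j-1}$. On $\mathcal G$, Lemma B.5(i) gives $\sum_j\ell_j\le2\beta$, so $\ell_{\sigma-1}\le4\beta/m$.

Observe the list (8) up to index $\sigma-1$, followed by $\mathcal R_\sigma$. Extend $\mathbb P_0$ to this experiment as follows. Draw each auxiliary entry $(G_2,C_0),C_1,C_2,\dots$ from its $\mathbb P_1$-conditional law given the preceding entries, using fresh randomness. The null law of the data is unchanged, and each new data block is still conditionally standard Gaussian. The auxiliary kernels cancel, so the likelihood ratio is
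$$\mathcal L=\mathcal L_Z\Big(\prod_{j<\sigma}\mathcal L_j\Big)\mathcal L_{\mathcal R}.$$
Here $\mathcal L_j$ and $\mathcal L_{\mathcal R}$ are the conditional likelihood ratios of $B_j$ and $\mathcal R_\sigma$.

*Step 2: the blocks.* Put $\bar\ell_j=\frac{d_j}2\phi(G_ja_{j-1}/d_j)$, which is $\mathcal H_{j-1}$-measurable. On $\mathcal G$, (10) gives $\bar\ell_j\le(1+o(1))\ell_j$. Apply Lemma B.6 conditionally, and then the Cauchy–Schwarz inequality:
$$\mathbb E_1\sum_{j\le m}\mathbf 1\Big\{\sum_{i\le j}\bar\ell_i\le3\beta\Big\}\,|\log\mathcal L_j-\bar\ell_j|\le C\big(m+\sqrt{m\beta}+\beta/N\big)=o(\beta).$$
All the indicators equal one on $\mathcal G$. By Lemma B.5(i),
$$\sum_{j<\sigma}\log\mathcal L_j\le\psi((1+\eta)n)+o_P(\beta).\tag{16}$$

*Step 3: the remainder.* Condition on $\mathcal H_{j-1}$, on the event $\sigma=j$. Let $\mathcal M$ be the conditional null second moment of $\mathcal L_{\mathcal R}$. For a Gaussian location mixture, this is the mean exponential of the inner product of two independent signals. By Lemma B.1,
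$$\mathcal M=\mathbb E\exp\operatorname{tr}\big[G_j^{1/2}XG_j^{1/2}\big(a_{j-1}+G_{j+1}^{1/2}X'G_{j+1}^{1/2}\big)\big],$$
where $X,X'$ are independent $k\times k$ corners of uniform orthogonal matrices of orders $d_j,d_{j+1}$.

Put $x=\sqrt{\nu_j}\|X\|_F$ and $x'=\sqrt{\nu_{j+1}}\|X'\|_F$. The exponent is at most $vx+\rho_jxx'$, where
$$v^2=\frac{\|G_j^{1/2}a_{j-1}G_j^{1/2}\|_F^2}{\nu_j}\le\rho_{j-1}^2\nu_{j-1}\big\|G_{j-1}^{-1/2}a_{j-1}G_{j-1}^{-1/2}\big\|_F^2\le4\rho_{j-1}^2\ell_{j-1}.$$
For the last inequality, the matrix has eigenvalues $x_i/(1+x_i)$, where the $x_i$ are those of $G_{j-1}\alpha_{j-1}/\nu_{j-1}$, and (6) applies. Thus $v^2=o(\beta)$ on $\mathcal G$.

Given its polar frame $U$, a standard Gaussian $d\times k$ matrix has conditional mean $c_dU$ with $c_d\ge\sqrt d-\sqrt k$. For a corner $X$ of order $d$, Jensen's inequality therefore gives $\mathbb E\exp(tc_d^2\|X\|_F^2/2)\le(1-t)^{-k^2/2}$ for $0<t<1$. Hence, for each fixed $u\in(0,1/2)$, both $\mathbb Ee^{(1-u)x^2/2}$ and $\mathbb Ee^{(1-u)x'^2/2}$ are eventually bounded.

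Since $\min(x,x')\le\sqrt{kN}$, with $w=v+(\rho_j-1+2u)^+\sqrt{kN}$ we have
$$vx+\rho_jxx'\le\frac{1-2u}2(x^2+x'^2)+w(x+x')\le\frac{1-u}2(x^2+x'^2)+\frac{w^2}u .$$
Thus $\log\mathcal M\le C_u+w^2/u$. If $\rho<1$, then (14) gives $w=v$ for small $u$. If $\rho\ge1$, then $N=\mathcal O(\beta)$ and $w^2/u\le o(\beta)+18ukN$. As $u$ is arbitrary, $\log\mathcal M=o(\beta)$ on $\mathcal G$ in both cases.

The conditional $\mathbb P_1$-mean of $\mathcal L_{\mathcal R}$ is $\mathcal M$. Markov's inequality gives $\log\mathcal L_{\mathcal R}\le o_P(\beta)$.

*Step 4: conclusion.* Together with (15) and (16), this shows $\log\mathcal L\le\beta+o_P(\beta)$ under $\mathbb P_1$. The power of the test is at most
$$e^{(1+\eta/2)\beta}e^{-(1+\eta)\beta}+\mathbb P_1\big(\log\mathcal L>(1+\eta/2)\beta\big)\to0.\qquad\square$$

### B.4 DETECTION DELAY AND BOUNDARY

*Proof of Theorem 3(i).* Window $i$ is tested at most $t/s_i$ times by time $t$. By Lemma B.2,
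$$\mathbb P_\infty(\hat\tau_\gamma\le t)\le t\sum_i\frac{e^{-c_i}}{s_i}\le\frac t{4\gamma}\sum_ii^{-2}\le\frac t{2\gamma}.$$
Integrating the survival probability over $[0,2\gamma]$ gives $\mathbb E_\infty\hat\tau_\gamma\ge\gamma$. □

*Proof of Theorems 3(ii) and 5(ii).* Fix $\eta>0$, and take $i=\lfloor(b-\log(1+\eta))^2\rfloor$. Then
$$h_i\sim(1+\eta)\mathcal D,\qquad s_i=o(\mathcal D),\qquad c_i\sim b .$$
Choose $\eta'>0$ with $(1-\eta')(1+\eta)>1$. Lemma A.1(i) gives $\Psi((1-\eta')h_i)\ge(1+c)b$ eventually, for some $c>0$. By Proposition B.7(a), a post-break window of length $h_i$ triggers an alarm with probability $\pi\to1$, and $\pi$ does not depend on $W$.

Every stretch of $h_i+s_i$ post-break observations contains a complete tested window. Disjoint stretches are independent of each other and of the past. Hence the Lorden delay is at most $(h_i+s_i)/\pi$, and the alarm comes within the first stretch with conditional probability at least $\pi$. Since $\eta$ is arbitrary, both claims follow. □

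*Proof of Theorems 5(i) and 3(iii).* Let $n=\lfloor(1-\eta)\mathcal D\rfloor$. There is a time $\tau\in\{\lceil\gamma/4\rceil+ln:l\ge0\}$ with $\mathbb P_\infty(\hat\tau>\tau)>0$ and
$$\mathbb P_\infty(\hat\tau\le\tau+n\mid\hat\tau>\tau)\le2n/\gamma.\tag{17}$$
Otherwise, summing a geometric series would give $\mathbb E_\infty\hat\tau\le\lceil\gamma/4\rceil+\gamma/2<\gamma$.

The past has the same law with and without a break at $\tau$, and it is independent of the next $n$ observations. Given $\hat\tau>\tau$, the event $\{\hat\tau\le\tau+n\}$ is thus a randomized test on one window, of level at most $2e^{-b}$.

Choose $\eta'>0$ with $(1+\eta')^2(1-\eta)<1$, and put $\beta=(1+\eta')(1-\eta)b$. Convexity gives $\Psi((1+\eta')n)\le\beta$, and eventually $2e^{-b}\le e^{-(1+\eta')\beta}$. By Proposition B.7(b), the power averaged over $W$ tends to zero. Some $W$ has power at most this average, which proves Theorem 5(i). For this $W$, the conditional expected delay is at least $(1-o(1))n$. Since $\eta$ is arbitrary, Theorem 3(iii) follows. □

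*Proof of Corollary 4.* Here $k=1$, and the only nonzero eigenvalue of $A-I$ is $-\lambda\sin^2\theta/(1+\lambda)$. Gaussian conditioning gives
$$S=\frac{\lambda\sin^2\theta}{1+\lambda\cos^2\theta},\qquad P=\lambda\cos^2\theta\cdot S .$$
Since $\phi(SQ)\le SQ$ and $S/P\to0$, the denominator in (3) equals
$$(1+o(1))\big[\phi(-\sin^2\theta)+Q\lambda\sin^2\theta\big]$$
uniformly in $Q$. Also $q\sim p$. After these replacements, (7) and the argument of Lemma A.1(i) give (5). The three cases follow from $\phi(x)\sim x$ at infinity, $\phi(x)\sim x^2/2$ at zero, and $\phi(-\sin^2\theta)\asymp\theta^4$. □

*Proof of Theorem 5(iii).* The stream $(y_t)$ follows (1) in dimension $q$, with $r=0$, $P=0$ and $S=\omega$. By (6), its information function $\Psi$ vanishes on $[0,q/\omega^2]$. Apply (17) with $n=\lfloor(1-\eta)q/\omega^2\rfloor$. Then apply Proposition B.7(b) with $\beta=\log(\gamma/(2n))/(1+\eta)\to\infty$, and conclude as in the proof of Theorem 3(iii). □

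### B.5 DEPENDENT FACTORS AND ESTIMATED BASELINE

*Proof of Theorem 6(i).* Without a break, $Y$ is standard Gaussian and independent of $Z$ for every factor process independent of the noise. Lemma B.2 and the ARL bound therefore hold once $\xi_0$ is deleted.

After the break, define $\Xi=S^{-1/2}(F^\top-MZ)$, with $A,M,S$ as in the Gaussian model. Stack $A^{-1/2}Z$ above $\Xi$. The columns of this matrix are the images of $(f_t,U_0^\top\Sigma_e^{-1/2}e_t)$ under a matrix with orthonormal rows. Their sample second moment is thus $I+\mathcal O_P(n^{-1/2})$.

In particular, the projection of $\Xi$ onto the row space of $Z$ has norm $\mathcal O_P(1)$. Its projection onto the $m-r$ random starting directions has Gram matrix $(1\pm o_P(1))mI$. The cross-term bound in Lemma B.3 now gives (9).

Multiply $Y$ on the right by an independent uniform rotation of the range of $\Pi_2$. This leaves $\xi_1,\dots,\xi_m$ unchanged and gives the case $j=1$ of Lemma B.1. No other property of the factors enters the analysis of these terms. Hence Proposition B.7(a) holds with $\psi$ in place of $\Psi$. The first-stretch argument in the proof of Theorem 5(ii) completes the proof. □

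*Proof of Theorem 6(ii).* Put $\epsilon^2=p\log^2(p\Delta)/\Delta$. Constants may now depend on $C_0$. We use two known facts.

- Among $\mathsf N\ge2$ candidate densities, the minimum-distance estimate from $\Delta$ observations has expected total variation error at most three times the best candidate's error plus $C\sqrt{\log\mathsf N/\Delta}$ (Devroye & Lugosi, 2001, Chapters 6–7).
- The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is within absolute constant factors of $\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\}$ (Devroye et al., 2018, Theorem 1.1).

*Estimation.* The class $\mathcal C$ has $\mathcal O(p)$ polynomially bounded parameters, and its covariances are bounded below. It therefore has a $1/\Delta$-net in total variation with $\log\mathsf N\le Cp\log(p\Delta)$. Let $(\hat\Lambda,\hat\Sigma_e)\in\mathcal C$ be the minimum-distance estimate over this net, with covariance $\hat\Sigma$ and whitening map $\hat\Omega$. Put $\Phi=\hat\Omega\Omega^{-1}$. With probability tending to one,
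$$\|\Phi\Phi^\top-I\|_F\le\epsilon .$$
Fix a training sample with this property.

*Alignment.* The matrix $\hat\Omega(\Sigma_0-\hat\Sigma)\Omega^\top=\Phi-\Phi^{-\top}$ has Frobenius norm at most $2\epsilon$. Its lower right block is $\hat\Omega_yD\Omega_y^\top$, where $D=\Sigma_e-\hat\Sigma_e$ is diagonal. Let $\Pi$ and $\hat\Pi$ project onto $\operatorname{col}(\Lambda_0)$ and $\operatorname{col}(\hat\Lambda)$. These spaces are the kernels of $\Omega_y$ and $\hat\Omega_y$, whose singular values are of order one. Hence
$$C\epsilon\ge\|(I-\hat\Pi)D(I-\Pi)\|_F\ge\|D\|_F-\|\hat\Pi D\|_F-\|D\Pi\|_F\ge\tfrac12\|D\|_F .$$
The lower left block then gives $\|\hat\Omega_y\Lambda_0\Lambda_0^\top\Omega_z^\top\|_F\le C\epsilon$. Direct calculation shows
$$\Phi_{21}=\hat\Omega_y\Sigma_0\Omega_z^\top=\hat\Omega_y\Lambda_0\Lambda_0^\top\Omega_z^\top(I+L^{-1}),$$
so $\|\Phi_{21}\|_F\le C\epsilon$.

The bound on $\Phi\Phi^\top-I$ now shows, in turn, that $\Phi_{22}\Phi_{22}^\top-I$, $\Phi_{12}$ and $\Phi_{11}\Phi_{11}^\top-I$ are $\mathcal O(\epsilon)$ in Frobenius norm. Polar decomposition of the diagonal blocks gives $\Phi=O(I+\mathcal E)$, where $O$ is block-diagonal and orthogonal and $\|\mathcal E\|_F\le C\epsilon$. The factor $O$ does not affect the law of the statistic.

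*False alarms.* Run BLISS with $\hat\Omega$ and the thresholds
$$c_i'=(1+2/w_i)(c_i+\log2+h_iw_i\epsilon^2),\qquad w_i=\min\{2+\sqrt{c_i},\,1/(2\epsilon)\}.$$
Let $u_l$ be the eigenvalues of $\Phi\Phi^\top-I$, and let $2\le w\le1/(2\epsilon)$. Under $\mathcal N(0,I)$, the likelihood ratio of $\mathcal N(0,\Phi\Phi^\top)$ has $w$-th moment
$$\exp\Big\{\tfrac12\sum_l\big[(w-1)\phi(u_l)+\phi(-(w-1)u_l)\big]\Big\}\le e^{w^2\epsilon^2/2}.$$
By Hölder's inequality and Lemma B.2, window $i$ has false-alarm probability at most
$$\exp\{-(1-1/w_i)c_i'+h_iw_i\epsilon^2/2\}\le e^{-c_i}/2 .$$
The proof of Theorem 3(i) gives conditional ARL at least $2\gamma$.

*Delay.* Take $i$ as in the proof of Theorem 3(ii). Then $h_i\epsilon^2\to0$, $w_i\to\infty$ and $w_i=o(b)$, so $c_i'\sim b$. Put $\Sigma_*=\Omega\Sigma_1\Omega^\top$. Up to the factor $O$, the estimated whitening produces the post-break covariance $(I+\mathcal E)\Sigma_*(I+\mathcal E)^\top$, and
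$$\|\Sigma_*^{-1/2}\mathcal E\Sigma_*^{1/2}\|_F\le C\sqrt\chi\,\epsilon .$$
The laws of a window under the two covariances therefore differ in total variation by at most $C\sqrt{h_i\chi}\,\epsilon\to0$. The window power still tends to one, and the argument with disjoint stretches gives conditional Lorden delay at most $(1+o(1))\mathcal D$. □
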